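\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\FF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}

\title{Gaussian Kernel Ridge Regression over H\"older Classes:\\
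The Exact Logarithm in Uniform Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the uniform risk of Gaussian kernel ridge
regression on $[0,1]^d$. Let the target range over a H\"older--Zygmund ball
of smoothness $s$, and let the design density be positive and H\"older
continuous. For a mixed derivative of order $m<s$, the smallest worst-case
squared uniform risk over all bandwidths and ridge parameters has order
\[
 n^{-2(s-m)/(2s+d)}(\log n)^{\kappa},
 \qquad \kappa=(d+2m)\,\frac{2s+2d-1}{2s+d}.
\]
In particular, no deterministic tuning attains the minimax uniform rate. For
densities that are only measurable and bounded above and below, we reduce the
logarithmic exponent $7d/2+4m$ of Hou and Li to a number smaller than both
$\kappa+1$ and $2d+2m$. A ridge parameter computed from the design points
recovers the exponent $\kappa$ on that class, up to a power of $\log\log n$.
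\end{abstract}

\section{Introduction}
\subsection{Motivation}
The Gaussian kernel is a standard choice in kernel ridge regression (KRR).
With a shrinking bandwidth it attains the optimal power of $n$ in prediction
error at every smoothness level \cite{ES,HS}. The fit is smooth, so it also
provides estimates of derivatives. It is natural to ask whether these
estimates are uniformly as accurate as those of local polynomials, which
attain the minimax rate \cite{Stone}.

Hou and Li \cite{HL} showed that KRR with a suitable wavelet kernel attains
that rate. For the Gaussian kernel, their Theorem~7.1 bounds the squared
uniform risk for derivatives of order $m$ by
\begin{equation}\label{eq:HL}
 Cn^{-2(s-m)/(2s+d)}(\log n)^{7d/2+4m}.
\end{equation}
They leave open which logarithmic exponent is correct, and whether Gaussian
KRR can attain the minimax rate. We improve \eqref{eq:HL} under the same
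assumptions, identify the correct exponent for H\"older continuous densities,
and answer the second question negatively.

\subsection{Contributions}
The results hold for every $d\ge1$, every $s>0$ and every mixed derivative of
order $m<s$. Put
\begin{equation}\label{eq:kappa}
 \rho_n=n^{-\frac{2(s-m)}{2s+d}},\qquad
 \kappa=(d+2m)\frac{2s+2d-1}{2s+d},\qquad
 \kappa'=(d+2m)\frac{2s+2d}{2s+d}.
\end{equation}
\begin{itemize}
\item For H\"older continuous design densities, an explicit tuning gives
squared uniform risk $O(\rho_n\log^\kappa n)$. For $d=1$ and $m=0$, the factor
$(\log n)^{7/2}$ becomes $\log n$.
\item Every bandwidth $h>0$ and every ridge parameter $\lambda>0$ give
worst-case risk at least $c\rho_n\log^\kappa n$, already for uniform design and
Gaussian noise. This includes nearly interpolating fits and nearly flat kernels.
\item Under exactly the assumptions of \cite{HL}, a deterministic tuning
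replaces $7d/2+4m$ by $\kappa'<\min\{\kappa+1,\,2d+2m\}$. A design-dependent
ridge parameter gives the bound $C\rho_n(\log n)^\kappa(\log\log n)^d$.
\end{itemize}

\subsection{Related Works}
\paragraph{Gaussian kernels.}
Prediction rates are proved in \cite{ES,HS} for shrinking bandwidths and in
\cite{LR} for a fixed bandwidth. Uniform convergence at a fixed bandwidth is
studied in \cite{DL}. The closest result to ours is \eqref{eq:HL}, which is the
best bound we know for this problem. We borrow two devices from its proof:
comparison of RKHS functions with Taylor polynomials of logarithmic degree, and
localization by exponential weights.

\paragraph{Derivative and local losses.}
Stone \cite{Stone} established the minimax uniform rates. Pointwise and
uniform upper bounds for KRR and Gaussian process means, under eigenfunction or
source conditions, appear in \cite{YBP,LL,TZ}. The leverage function used
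below is the reciprocal of a regularized Christoffel function \cite{PBV}.

\paragraph{Lebesgue constants and Wiener--Hopf operators.}
Our bias estimate is analogous to the growth $M^{1/2}$ of the Lebesgue constant
of Legendre expansions \cite{Gronwall}, and to the growth $M^{(d-1)/2}$ for
spherical Fourier sums \cite{Liflyand}. The upper bound uses a
Christoffel--Darboux type commutator and a Rellich--Pohozaev type dilation
identity. The lower bound uses the classical diagonalization of self-adjoint
Wiener--Hopf operators \cite{Krein,Rosenblum,Pincus}; formulas of the same kind
occur for L\'evy processes on a half-line \cite{Kwasnicki}.

\section{Problem formulation}
Let $\Omega=[0,1]^d$. The data are $n$ independent copies of $(X,Y)$, where
$Y=f^*(X)+\epsilon$. The target lies in the ball $\FF_s(F)$ of radius $F$ in
$B^s_{\infty,\infty}(\Omega)$, the space of restrictions of
$B^s_{\infty,\infty}(\RR^d)$.

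\begin{assumption}[Design and noise]\label{ass}
The design has a density $p$ on $\Omega$ with $p_-\le p\le p_+$, where
$0<p_-\le1\le p_+<\infty$. The noise is conditionally centered, and
$\EE[e^{t\epsilon}\mid X]\le e^{\sigma^2t^2/2}$ for all real $t$, with $\sigma>0$.
\end{assumption}

We consider three nested classes of laws,
$\cP_0\subset\cP_{\rm H}\subset\cP$.
\begin{itemize}
\item $\cP$ consists of all laws that satisfy Assumption~\ref{ass} and have
$f^*\in\FF_s(F)$. This is the class of \cite{HL}.
\item $\cP_{\rm H}$ requires in addition
$|p(x)-p(x')|\le A_p|x-x'|^\vartheta$, for fixed $A_p$ and $\vartheta\in(0,1]$.
\item $\cP_0$ requires $p=1$ and $N(0,\sigma^2)$ noise independent of $X$.
\end{itemize}

Let $\HH_h$ be the RKHS on $\RR^d$ of $k_h(x,x')=\exp(-|x-x'|^2/h^2)$. The
estimator $\widehat f_{h,\lambda}$ minimizes
\[
 \frac1n\sum_{i=1}^n(Y_i-f(X_i))^2+\lambda\norm f_{\HH_h}^2 .
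\]
Fix a multi-index $\alpha$ with $m=|\alpha|<s$. The conditional and worst-case
risks are
\begin{align*}
 \cR_X(h,\lambda;P)&=\EE_P\bigl[\norm{D^\alpha\widehat f_{h,\lambda}
     -D^\alpha f^*}_{L^\infty(\Omega)}^2\bigm|X_1,\dots,X_n\bigr],\\
 \cR_n(h,\lambda;\mathcal Q)&=\sup_{P\in\mathcal Q}\EE_P\cR_X(h,\lambda;P).
\end{align*}
The minimax risk over all estimators has order
$\rho_n(\log n)^{2(s-m)/(2s+d)}$ \cite{Stone,HL}.

Write $\tau=1/(2s+d)$. Divide $\Omega$ into congruent cubic \emph{cells} of side
$t_0=1/\lceil n^{(1-s\tau/2)/d}\rceil$. This side is smaller than $n^{-\tau}$ by
a power of $n$. Let $\cE_n$ be the event that, in every cell, the number of
design points divided by its expectation lies within $n^{-s\tau/8}$ of one.
The expected counts have order $n^{s\tau/2}$, so Chernoff's inequality gives
\begin{equation}\label{eq:event}
 \mathbb P(\cE_n^c)\le Cn\exp(-cn^{s\tau/4}).
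\end{equation}
Throughout, $n$ is sufficiently large. The constants $c,C>0$ may depend on the
fixed parameters and may change from line to line.

\section{Uniform risk of Gaussian KRR}

\begin{theorem}[Exact order of the uniform derivative risk]\label{thm:main}
With $\kappa$ as in \eqref{eq:kappa},
\[
 \inf_{h,\lambda>0}\cR_n(h,\lambda;\cP_0)\asymp
 \inf_{h,\lambda>0}\cR_n(h,\lambda;\cP_{\rm H})\asymp\rho_n(\log n)^\kappa .
\]
This order is attained, for every $\alpha$ with $|\alpha|<s$, by
\begin{equation}\label{eq:tuning}
 h_n=\sqrt{\log n}\,(n\log^{d-1}n)^{-1/(2s+d)},\qquad
 \lambda_n=n^{-b},\quad b\ge2\text{ fixed}.
\end{equation}
\end{theorem}

Since $\kappa\ge1>2(s-m)/(2s+d)$, this order always exceeds the minimax risk.

For measurable densities we use a quantity that depends only on the design.
With $C_X=n^{-1}\sum_ik_h(X_i,\cdot)\otimes k_h(X_i,\cdot)$, put
\[
 w_X(h,\lambda)=\sup_{x\in\Omega}\,
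 \lambda\norm{(C_X+\lambda)^{-1}D_x^\alpha k_h(x,\cdot)}_{\HH_h}^2 .
\]
Let $\widehat\lambda$ be the smallest minimizer of $w_X(h,\cdot)$ on
$[n^{-3},n^{-2}]$.

\begin{theorem}[Measurable design densities]\label{thm:rough}
Let $h_n'=\sqrt{\log n}\,(n\log^dn)^{-1/(2s+d)}$ and fix $b\ge2$. Then
\begin{align}
 \cR_n(h_n',n^{-b};\cP)&\le C\rho_n(\log n)^{\kappa'},\label{eq:rough1}\\
 \cR_n(h_n,\widehat\lambda;\cP)&\le C\rho_n(\log n)^{\kappa}(\log\log n)^d .
 \label{eq:rough2}
\end{align}
\end{theorem}

All three upper bounds follow from one conditional estimate.

\begin{proposition}[Bias and noise terms]\label{prop:upper}
Let $h=n^{-\tau+o(1)}$, $L=\lceil\log n\rceil$ and $\delta=h/\sqrt{2L}$, and fix
$b\ge2$. On $\cE_n$, uniformly in $P\in\cP$ and $\lambda\in[n^{-b},n^{-2}]$,
\begin{equation}\label{eq:conditional}
 \cR_X(h,\lambda;P)\le C\delta^{2s+d}L^d\,w_X(h,\lambda)
 +C\Bigl(\frac L\delta\Bigr)^{d+2m}\Bigl(\delta^{2s+d}L^{d-1}+\frac1n\Bigr).
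\end{equation}
Moreover, $(\delta/L)^{d+2m}w_X(h,\lambda)$ is at most
\[
 \text{\rm(a) }C\text{ in general},\qquad
 \text{\rm(b) }\frac CL\text{ if }P\in\cP_{\rm H},\qquad
 \text{\rm(c) }\frac{C\log^dL}L\text{ if }\lambda=\widehat\lambda .
\]
\end{proposition}

Here $\delta$ is the resolution of the estimator in the interior of the cube.
At a vertex the resolution is $\delta/L$, which explains the variance
$(L/\delta)^{d+2m}/n$. Only a logarithmic number of resolution cells lie near
the vertices, and their variances decay, so the spatial maximum costs no
further logarithm. The proofs are in Appendices~\ref{app:kernel}
and~\ref{app:upper}.

\section{A lower bound for every bandwidth and ridge parameter}

\begin{theorem}[Corner obstruction]\label{thm:lower}
There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and all $h,\lambda>0$,
\[
 \sup_{P\in\cP_0}\ \inf_{(X_1,\dots,X_n)\in\cE_n}\cR_X(h,\lambda;P)
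 \ge c\rho_n(\log n)^\kappa .
\]
\end{theorem}

Together with \eqref{eq:event}, this gives the lower bound in
Theorem~\ref{thm:main}. Appendix~\ref{app:orthant} solves the population
problem at the vertex of an orthant and constructs an unfavorable target.
Appendix~\ref{app:lower} shows that every competitive tuning reduces to that
problem.

\begin{remark}[Scope]
For the class $\cP$ and deterministic tuning, the best exponent lies in
$[\kappa,\kappa']$, an interval of length $(d+2m)/(2s+d)<1$. We do not determine
it. Theorem~\ref{thm:lower} also applies to design-dependent tunings if the
worst target is chosen after the design. For that criterion, the conditional
bound behind \eqref{eq:rough2} is sharp over $\cP$ up to the factor
$(\log\log n)^d$. No lower bound is claimed for the unconditional risk of
randomized or data-dependent tunings.
\end{remark}

\appendix
\section{Estimates for the equivalent kernel}\label{app:kernel}

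\subsection{Classical inequalities}
Let $\Pi$ be a polynomial of degree at most $M$, and put
$\Delta_M(t)=M^{-2}+M^{-1}\sqrt{t(1-t)}$. Norms in the following list are taken
on $[0,1]$.
\begin{itemize}
\item[(P1)] $|\Pi^{(a)}(t)|\le C_a\Delta_M(t)^{-a-1/2}\norm\Pi_2$ for $t\in[0,1]$.
The case $a=0$ is the Christoffel function bound for the Legendre weight
\cite{Nevai}. The other cases follow by Dzyadyk's inequality \cite{DS}.
\item[(P2)] $\norm{\Pi'}_\infty\le2M^2\norm\Pi_\infty$, and
$|\Pi(\zeta)|\le\norm\Pi_\infty\exp\{CM\dist(\zeta,[0,1])^{1/2}\}$ for
$\zeta\in\mathbb C$ (Markov and Bernstein, see \cite{DeL}).
\item[(P3)] If $r$ has modulus of continuity $\omega_r$, then some $\Pi$ satisfies
$|r(t)-\Pi(t)|\le C\omega_r(\Delta_M(t))$ on $[0,1]$ (Timan, see \cite{DeL}).
\end{itemize}

Elements of $\HH_h$ are entire. The functions
$(2/h^2)^{|\beta|/2}(\beta!)^{-1/2}x^\beta e^{-|x|^2/h^2}$ form an orthonormal
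basis \cite{SHS}, and so does any common translate of them. The reproducing
property gives
\begin{equation}\label{eq:deriv}
 \norm{D^\beta f}_{L^\infty(\RR^d)}\le(2/h)^{|\beta|}\sqrt{\beta!}\,\norm f_{\HH_h}.
\end{equation}
Hence the Taylor polynomial $\Pi$ of degree $M-1$ at a real point satisfies, on
the complex polydisc of radius $r$ about that point,
\begin{equation}\label{eq:taylor}
 |f-\Pi|\le\norm f_{\HH_h}\sum_{k\ge M}\Bigl(\frac{Cr}{h\sqrt k}\Bigr)^k .
\end{equation}

\subsection{Rescaling}
Dilate space by $\ell=\sqrt2/h$, and put $\Omega_\ell=[0,\ell]^d$ and
$p_\ell(y)=p(y/\ell)$. Let $\gamma$ be the standard normal density on $\RR^d$.
The RKHS $H$ of $\gamma(y-y')$ is $\HH_{\sqrt2}$ with a constant multiple of its
norm:
\[
 \norm f_H^2=(2\pi)^{-d}\int e^{|\xi|^2/2}|\widehat f(\xi)|^2\dd\xi
 \ge\norm f_{L^2(\RR^d)}^2 .
\]
After multiplication by $\ell^d$, the quadratic part of the KRR objective is
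$Q(f)=Q(f,f)$, where
\[
 Q(f,g)=\int fg\dd\mu+\eta\ip fg_H,\qquad
 \mu=\frac{\ell^d}n\sum_i\delta_{\ell X_i},\qquad
 \eta=\frac{\lambda}{(\pi h^2)^{d/2}}=:e^{-N}.
\]
For $x\in\Omega_\ell$, define $u_{\beta,x}\in H$ by
$Q(u_{\beta,x},g)=D^\beta g(x)$ for all $g\in H$, and set
\[
 V_\beta(x)=Q(u_{\beta,x})=\sup_{g\ne0}\frac{|D^\beta g(x)|^2}{Q(g)},\qquad
 W_\beta(x)=\eta\norm{u_{\beta,x}}_H^2\le V_\beta(x).
\]
When $\beta=\alpha$ and $x$ is fixed, we write $u,V,W$, and $z=y-x$. The
function $u$ is a finite combination of translates of $\gamma$ and its
derivatives. It therefore stays in $H$ under differentiation and under
multiplication by polynomials or exponentials.

The $\alpha$th derivative of the rescaled fit at $x$ is
$(\ell^d/n)\sum_iY_iu(\ell X_i)$. Define, for $f\in C^m$,
\[
 \cB(f)=D^\alpha f(x)-\int uf\dd\mu,
 \qquad\text{so that }\ \cB(g)=\eta\ip ug_H\ \text{ for }g\in H .
\]
In the original units, at the point $x/\ell$ and conditionally on the design,
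\begin{equation}\label{eq:dictionary}
 |\text{bias}|=\ell^m|\cB(f^*(\cdot/\ell))|,\qquad
 \text{variance proxy}=\frac{\sigma^2\ell^{d+2m}}n\int u^2\dd\mu .
\end{equation}
The proxy equals the variance under $\cP_0$. Also
$w_X=\ell^{d+2m}\sup_xW_\alpha(x)$.

Call a sequence of tunings \emph{regular} if
\[
 h=n^{-\tau+o(1)},\qquad -C\le N\le n^{o(1)}.
\]
For the rest of this appendix the tuning is regular, the design lies in
$\cE_n$, and $L$ is an integer with $L\asymp\max\{N,\log n\}$. Then
$L=n^{o(1)}$ and $\ell+\eta^{-1}\le e^{CL}$, and the rescaled cells have
diameter at most $n^{-c}$. Put
\[
 \delta=\frac1{\ell\sqrt L},\qquad V_*=L^{3d/2+3m},
 \qquad\text{so that }\ \ell^{d+2m}V_*=(L/\delta)^{d+2m}.
\]
Every rescaled cell $I$ has $\mu(I)\asymp|I|$. Replacing $G\in C^1$ by a
constant on each cell gives
\begin{equation}\label{eq:quad}
 \Bigl|\int G\dd\mu-\int_{\Omega_\ell}Gp_\ell\Bigr|
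 \le n^{-c}\sum_I|I|\sup_I(|G|+|\nabla G|).
\end{equation}
In particular, suppose that $P\in\cP_{\rm H}$ and that
$|G|+|\nabla G|\le n^{o(1)}e^{-c|y-x|/\sqrt L}$ on $\Omega_\ell$. Then
\begin{equation}\label{eq:quad2}
 \int G\dd\mu=p_\ell(x)\int_{\Omega_\ell}G+O(n^{-c}).
\end{equation}

\subsection{Leverage near the boundary}
Let $\iota_j(x)=1+L^{3/4}\min\{x_j,\ell-x_j,\sqrt L\}^{1/2}$. The \emph{corner
cubes} are $[0,\sqrt L]^d$ and its reflections at the other vertices of
$\Omega_\ell$.

\begin{lemma}[Leverage]\label{lem:leverage}
For $f\in H$, $x\in\Omega_\ell$ and fixed $\beta$,
\begin{align}
 \Bigl|\int f^2\dd\mu-\int_{\Omega_\ell}f^2p_\ell\Bigr|
 &\le n^{-c}\bigl(\norm f_{L^2(\Omega_\ell)}^2+\eta\norm f_H^2\bigr),
 \label{eq:forms}\\
 V_\beta(x)&\le CL^{3d/2+3|\beta|}\prod_j\iota_j(x)^{-1-2\beta_j}.
 \label{eq:leverage}
\end{align}
In particular, $V_\alpha\le CV_*$ on $\Omega_\ell$, and $V_\alpha\le CV_*/L$
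outside the corner cubes.
\end{lemma}

\begin{proof}
Among the cubes of side $2\sqrt L$ in $\Omega_\ell$, let $B_x$ have its center
closest to $x$. Fix a large $A$. By \eqref{eq:taylor}, a Taylor polynomial $\Pi$
of $f$ at $x$, of degree $M\asymp_AL$, satisfies $|f-\Pi|\le e^{-AL}\norm f_H$
on the polydisc of radius $2\sqrt L$. When the $j$th side of $B_x$ is identified
with $[0,1]$, the length $2\sqrt L\,\Delta_M$ at $x_j$ is comparable to
$L^{-3/2}\iota_j(x)$. Applying (P1) in each variable gives
\begin{equation}\label{eq:local}
 |D^\beta f(x)|^2\le CL^{3d/2+3|\beta|}\prod_j\iota_j(x)^{-1-2\beta_j}
 \bigl(\norm f_{L^2(B_x)}^2+e^{-AL}\norm f_H^2\bigr).
\end{equation}
Insert this bound, for $|\beta|\le1$, into \eqref{eq:quad} with $G=f^2$. The
right side of \eqref{eq:quad} is then at most
$n^{-c}L^C(\norm f^2_{L^2(\Omega_\ell)}+\ell^de^{-AL}\norm f_H^2)$. Choosing $A$
with $\ell^de^{-AL}\le\eta$ proves \eqref{eq:forms}. It follows that
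$Q(f)\asymp\norm f^2_{L^2(\Omega_\ell)}+\eta\norm f_H^2$, and
\eqref{eq:local} gives \eqref{eq:leverage}.
\end{proof}

\subsection{Localization}
The next lemma bounds the tails of $u$ by $W+V_*/L$. This can be smaller than
$V$ by a factor $L$.

\begin{lemma}[Exponential weights]\label{lem:decay}
Let $E_\theta(y)=e^{\theta z_j}$. There is $c_1>0$ such that, for
$|\theta|\le c_1/\sqrt L$,
\begin{equation}\label{eq:weighted}
 Q((E_\theta-1)u)\le C\theta^2(V_*+LW).
\end{equation}
Moreover,
\begin{gather}
 Q(z_ju)\le CV_*+C\min\{LW,\ \eta\norm{\partial_ju}_H^2\},\label{eq:moment}\\
 |D^\beta u(y)|\le L^Ce^{-c|z|/\sqrt L}\ \ (y\in\Omega_\ell,\ |\beta|\le2),\qquad
 \int_{\RR^d}e^{c|z|/\sqrt L}u^2\dd y\le CV_*/\eta .\label{eq:decay}
\end{gather}
\end{lemma}

\begin{proof}
Define $v\in H$ by $\eta\ip vg_H=\cB(E_\theta g)$. Take $g=\gamma(y-\cdot)$ and
use $e^{\theta y_j}\gamma(y)=e^{\theta^2/2}\gamma(y-\theta\mathbf e_j)$. This gives
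\[
 E_\theta u=e^{\theta^2/2}v(\cdot-\theta\mathbf e_j).
\]
So $\norm v_H\le\norm{E_\theta u}_H$, and the Fourier transform of
$E_\theta u-v$ is bounded by $C|\theta|(1+|\xi|)|\widehat v(\xi)|$. By the
definition of $\cB$ and the Cauchy--Schwarz inequality,
\[
 |\widehat v(\xi)|\le C\eta^{-1}e^{-|\xi|^2/2}
 \bigl\{(1+|\xi|)^m+\ell^{d/2}Q(E_\theta u)^{1/2}\bigr\}.
\]
Put $q=Q((E_\theta-1)u)^{1/2}$. Split the norm at $|\xi|^2=AL$, with $A$ large,
and use the last display on the high frequencies:
\[
 \sqrt\eta\,\norm{E_\theta u-v}_H
 \le C|\theta|\sqrt L\,(W^{1/2}+q)+|\theta|(1+V^{1/2}+q).
\]
The definitions of $u$ and $v$ give
\begin{equation}\label{eq:commutator}
 Q((E_\theta-1)u,g)=D^\alpha\{(E_\theta-1)g\}(x)+\eta\ip{E_\theta u-v}g_H .
\end{equation}
By \eqref{eq:leverage}, the first term is at most
$C|\theta|V_*^{1/2}Q(g)^{1/2}$ in absolute value. Hence
$q\le C|\theta|(V_*+LW)^{1/2}+C|\theta|\sqrt L\,q$. For small $c_1$ the last
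term is absorbed, which proves \eqref{eq:weighted}.

Dividing \eqref{eq:weighted} by $\theta^2$ and letting $\theta\to0$ gives the
first bound in \eqref{eq:moment}. Differentiating \eqref{eq:commutator} at
$\theta=0$ gives
\[
 Q(z_ju,g)=\alpha_jD^{\alpha-\mathbf e_j}g(x)-\eta\ip{\partial_ju}g_H,
\]
which yields the second. Finally, $Q(E_\theta u)\le CV_*$ for
$\theta=\pm c_1/\sqrt L$ and every $j$. Applying \eqref{eq:leverage} and
$\norm\cdot_{L^2}\le\norm\cdot_H$ to $E_\theta u$ proves \eqref{eq:decay}.
\end{proof}

\section{Proofs for the upper bounds}\label{app:upper}
We work under the hypotheses of Proposition~\ref{prop:upper}. The tuning is
then regular, and $N\asymp L=\lceil\log n\rceil$. By reflection, the only corner
cube that needs attention is $[0,\sqrt L]^d$.

\subsection{The penalty term for H\"older densities}
\begin{lemma}\label{lem:penalty}
If $P\in\cP_{\rm H}$, then $W\le CV_*/L$ for every $x\in\Omega_\ell$.
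\end{lemma}

\begin{proof}
Outside the corner cubes, use $W\le V$. Now let $x\in[0,\sqrt L]^d$.

\emph{Step 1: dilation.} We have
$\norm{u(t\,\cdot)}_H^2=(2\pi t)^{-d}\int e^{t^2|\xi|^2/2}|\widehat u|^2$.
Differentiating at $t=1$ gives
$2\ip u{y\cdot\nabla u}_H=\norm{\nabla u}_H^2-d\norm u_H^2$. Testing the equation
for $u$ against $y\cdot\nabla u$ therefore yields
\[
 \frac\eta2\norm{\nabla u}_H^2
 =mV+\frac d2W+\sum_jx_jD^{\alpha+\mathbf e_j}u(x)-\int u\,(y\cdot\nabla u)\dd\mu .
\]
By \eqref{eq:leverage},
\[
 x_j|D^{\alpha+\mathbf e_j}u(x)|\le x_j(V_{\alpha+\mathbf e_j}V)^{1/2}
 \le CV_*\,x_jL^{3/2}\iota_j^{-2}\le CV_* .
\]
The field $y$ has nonnegative outward normal component on
$\partial\Omega_\ell$, so
\[
 \int_{\Omega_\ell}u\,(y\cdot\nabla u)\ge-\frac d2\int_{\Omega_\ell}u^2\ge-CV_*.
\]
By \eqref{eq:decay} and \eqref{eq:quad2}, the integral against $\mu$ is also at
least $-CV_*$. Thus $\eta\norm{\nabla u}_H^2\le CV_*$, and \eqref{eq:moment} gives
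\begin{equation}\label{eq:number}
 \eta\sum_j\norm{z_ju}_H^2\le CV_* .
\end{equation}

\emph{Step 2: basis expansion.} Write $u=\sum_\beta a_\beta\psi_\beta$ in the
orthonormal basis
$\psi_\beta=(2\pi)^{-d/4}(\beta!)^{-1/2}z^\beta e^{-|z|^2/2}$ of $H$. Since
$z_j\psi_\beta=\sqrt{\beta_j+1}\,\psi_{\beta+\mathbf e_j}$,
inequality \eqref{eq:number} reads $\eta\sum(|\beta|+d)a_\beta^2\le CV_*$.

It remains to bound the low coefficients. We know that $|u|\le L^C$ on $B_x$
and $\norm u_H\le e^{CL}$. So a Taylor polynomial of degree $O(L)$ approximates
$u$ within $1$ on the polydisc of radius $2\sqrt L$ about $x$. Applying (P2) in
each variable, we find that for a small fixed $c_0$ and complex $\zeta$ with
$|\zeta_j|\le c_0\sqrt L$,
\[
 |u(x+\zeta)e^{\zeta\cdot\zeta/2}|\le L^Ce^{C\sqrt{c_0}\,L}\le e^{N/8}.
\]
For $|\beta|\le c_0^2L$, Cauchy's estimate gives
$|a_\beta|\le C\sqrt{\beta!}\,(c_0\sqrt L)^{-|\beta|}e^{N/8}\le Ce^{N/8}$. Hence
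\[
 W=\eta\sum_\beta a_\beta^2\le CL^de^{-3N/4}+\frac{CV_*}{c_0^2L}\le\frac{CV_*}L .
 \qedhere
\]
\end{proof}

\subsection{Conditional bias}
\begin{lemma}\label{lem:bias}
Let $P\in\cP$, $f=f^*(\cdot/\ell)$ and $\overline W=W+V_*/L$. Then
$|\cB(f)|\le C\delta^sL^{d/4}\,\overline W^{1/2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: approximation.} Extend $f^*$ to a function supported in
$[-1,2]^d$ with Besov norm at most $CF$. Let $g$ be a smooth Fourier truncation
of $f$ to $|\xi|\le c_2\sqrt L$, and put $r=f-g$ and $s_0=\min\{s,1\}/2$.
Summing Littlewood--Paley blocks gives
\[
 \norm r_\infty\le C\delta^s,\qquad
 \norm{D^\alpha r}_\infty\le C\delta^sL^{m/2},\qquad
 |r(y)-r(y')|\le C\delta^s(\sqrt L\,|y-y'|)^{s_0}.
\]
Since $\lambda\le n^{-2}$, for small $c_2$ we have
\[
 \sqrt\eta\,\norm g_H\le C\sqrt\lambda\,\ell^de^{c_2^2L/4}
 \le n^{-2s\tau+c_2^2/4+o(1)}\le\delta^s .
\]
Thus $|\cB(g)|\le\delta^sW^{1/2}$. Since $\overline W\ge L^{3m}$, the term
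$D^\alpha r(x)$ also satisfies the claimed bound. It remains to estimate
$\int|ur|\dd\mu$.

\emph{Step 2: distant points.} Inequality \eqref{eq:weighted} with
$\theta=\pm c_1/\sqrt L$ gives
\[
 \int_{|z|_\infty\ge\sqrt L}e^{c|z|/\sqrt L}u^2\dd\mu\le C\overline W .
\]
As $\int e^{-c|z|/\sqrt L}\dd\mu\le CL^{d/2}$, the integral of $|u|$ over this
region is at most $CL^{d/4}\overline W^{1/2}$. The integral over
$|z|_\infty<\sqrt L$ is at most $CL^{d/4}V^{1/2}$. This finishes the proof when
$x$ is outside the corner cubes.

\emph{Step 3: nearby points, $d\ge2$.} Let $x\in[0,\sqrt L]^d$. The remaining
region is contained in $B=[0,2\sqrt L]^d$. Testing against $y_ju$ gives
\[
 \int y_ju^2\dd\mu=x_j(V-W)+\alpha_jD^{\alpha-\mathbf e_j}u(x)-\eta\ip u{z_ju}_H .
\]
By \eqref{eq:leverage}, the first term is at most
$CV_*x_j/\iota_j\le CV_*L^{-1/2}$, and the second is at most $CV_*L^{-3/2}$. By
\eqref{eq:moment}, the third is at most $C\sqrt L\,\overline W$. Put
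$\varpi(y)=L^{-1/2}+\sum_jy_j$. Then $\int\varpi u^2\dd\mu\le C\sqrt L\,\overline W$,
so
\begin{equation}\label{eq:near}
 \int_B|ur|\dd\mu\le CL^{1/4}\,\overline W^{1/2}
 \Bigl(\int_B\frac{r^2}{\varpi}\dd\mu\Bigr)^{1/2}.
\end{equation}
For $d\ge2$ the last integral is at most $C\delta^{2s}L^{(d-1)/2}$, as required.

\emph{Step 4: nearby points, $d=1$.} Here $\int_B\varpi^{-1}$ is unbounded, so we
improve the approximation near the endpoint. Apply (P3) to $r$ on
$[0,4\sqrt L]$ with degree $\lfloor c_3L\rfloor$, where $c_3$ is small. The
resulting polynomial satisfies
\[
 |r-\Pi|\le C\delta^s(\varpi/\sqrt L)^{s_0/2},\qquad|\Pi|\le C\delta^s
 \qquad\text{on }[0,4\sqrt L].
\]
Let $J=[-\sqrt L,3\sqrt L]$ and $g_1=\Pi\cdot(\gamma*\mathbf 1_J)\in H$. By (P2)
and the Gaussian tail bound,
\[
 |g_1(y+it)|\le C\delta^s\exp\Bigl\{C_0c_3(L+y^2+t^2)+\frac{t^2}2
 -\frac{\dist(y,J)^2}2\Bigr\},
\]
where $C_0$ does not depend on $c_3$. For $y\ge4\sqrt L$ we have
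$\dist(y,J)\ge y/4$. Hence $|g_1|\le C\delta^s$ on $[0,\infty)$ if $c_3$ is
small. Plancherel's theorem gives, again for small $c_3$,
\[
 \norm{g_1}_H^2=\sqrt{2/\pi}\iint|g_1(y+it)|^2e^{-2t^2}\dd y\dd t
 \le C\delta^{2s}e^{N/2}\le\delta^{2s}/\eta .
\]
Markov's inequality gives $|D^\alpha g_1(x)|\le C\delta^sL^{3m/2}$. So the
conclusions of Steps 1 and 2 persist when $(g,r)$ is replaced by
$(g+g_1,r-g_1)$. On $B$ we have $\gamma*\mathbf 1_J=1+O(e^{-L/2})$, and therefore
\[
 \int_B\frac{(r-g_1)^2}\varpi\dd\mu
 \le C\delta^{2s}L^{-s_0/2}\int_B\varpi^{s_0-1}\dd\mu\le C\delta^{2s}.
\]
Inequality \eqref{eq:near} completes the proof.
\end{proof}

\subsection{Noise and the choice of ridge parameter}
Divide $[0,\sqrt L]$ into the intervals $L^{-3/2}[(i-1)^2,i^2]$, with indices
$i=1,\dots,L$, and divide $[\ell-\sqrt L,\ell]$ symmetrically. Divide the rest
of $[0,\ell]$ into intervals of length comparable to $L^{-1/2}$, each with index
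$L$. Products of these intervals give at most $n$ \emph{boxes}.

Consider a box $I$ with indices $i_1,\dots,i_d$, and put $\pi_I=\prod_ji_j$. Its
sides are $a_j\asymp i_jL^{-3/2}$. By \eqref{eq:leverage},
\begin{equation}\label{eq:box}
 a^{2\beta}V_{\alpha+\beta}(x)\le CV_*/\pi_I\qquad(x\in I,\ \beta\in\{0,1\}^d).
\end{equation}
For a smooth function $G$ with values in a Hilbert space, the fundamental
theorem of calculus in each variable gives
\begin{equation}\label{eq:sobolev}
 \sup_I\norm G\le\sum_{\beta\in\{0,1\}^d}\frac{a^\beta}{|I|}\int_I\norm{D^\beta G}.
\end{equation}
We use this with $D_x^\beta u_{\alpha,x}=u_{\alpha+\beta,x}$.

\begin{lemma}\label{lem:noise}
Let $Z(x)=(\ell^d/n)\sum_i\epsilon_iu_{\alpha,x}(\ell X_i)$. Conditionally on the
design, $\EE\sup_{\Omega_\ell}Z^2\le C\ell^dV_*/n$.
\end{lemma}

\begin{proof}
The variable $D^\beta Z(x)$ is sub-Gaussian with variance proxy at most
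$\sigma^2\ell^dV_{\alpha+\beta}(x)/n$. By \eqref{eq:box}, \eqref{eq:sobolev} and
Minkowski's inequality,
\[
 \bigl(\EE\sup_I|Z|^k\bigr)^{2/k}\le\frac{Ck\,\ell^dV_*}{n\pi_I},\qquad k\ge2 .
\]
Bound a maximum of $k$th powers by their sum. For the boxes in the corner cubes
take $k=4$, and use $\sum\pi_I^{-2}\le C$. For the other boxes take $k=L$, and
use $\pi_I\ge L$ and $n^{2/L}\le e^2$.
\end{proof}

\begin{lemma}\label{lem:select}
For $P\in\cP$ and $\lambda=\widehat\lambda$, we have
$\sup_xW_\alpha(x)\le CV_*(\log L)^d/L$.
\end{lemma}

\begin{proof}
As $\lambda$ ranges over $[n^{-3},n^{-2}]$, $N$ ranges over an interval of length
$\log n$. Differentiating the resolvent gives $\partial_NV_\beta(x)=W_\beta(x)$.
Apply \eqref{eq:sobolev} to $G(x)=\sqrt\eta\,u_{\alpha,x}$, square, and integrate
in $N$. By \eqref{eq:box}, $\int\sup_IW_\alpha\dd N\le CV_*/\pi_I$. The sum over
the boxes in the corner cubes is at most $CV_*(\log L)^d$. So the claimed bound
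holds on the corner cubes for some $\lambda$. Elsewhere it holds for every
$\lambda$, by Lemma~\ref{lem:leverage}. Since $\widehat\lambda$ minimizes
$\sup_xW_\alpha(x)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By \eqref{eq:dictionary} and Lemma~\ref{lem:bias}, the squared uniform bias is at
most
\[
 C\ell^{2m}\delta^{2s}L^{d/2}\Bigl(\sup_xW_\alpha+\frac{V_*}L\Bigr)
 =C\delta^{2s+d}L^d\Bigl\{w_X+\frac{(L/\delta)^{d+2m}}L\Bigr\}.
\]
By Lemma~\ref{lem:noise}, the noise contributes at most $C(L/\delta)^{d+2m}/n$.
This proves \eqref{eq:conditional}. Claims (a), (b) and (c) follow from
Lemmas~\ref{lem:leverage}, \ref{lem:penalty} and~\ref{lem:select}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rough} and of the upper bound in
Theorem~\ref{thm:main}]
For $h=h_n$ we have $\delta^{2s+d}L^{d-1}\asymp1/n$ and
$(L/\delta)^{d+2m}/n\asymp\rho_nL^\kappa$; use (b) or (c). For $h=h_n'$ we have
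$\delta^{2s+d}L^d\asymp1/n$ and $(L/\delta)^{d+2m}/n\asymp\rho_nL^{\kappa'}$; use
(a). This gives the bounds on $\cE_n$.

For any design, comparison with the zero function gives
$\lambda\norm{\widehat f_{h,\lambda}}_{\HH_h}^2\le n^{-1}\sum_iY_i^2$. By
\eqref{eq:deriv}, $\cR_X\le n^C$. The contribution of $\cE_n^c$ is therefore
negligible by \eqref{eq:event}.
\end{proof}

\section{The population problem on an orthant}\label{app:orthant}
Let $\Gamma=[0,\infty)^d$ and $Q_0(f,g)=\int_\Gamma fg+e^{-N}\ip fg_H$. Define
$u_0\in H$ by $Q_0(u_0,g)=D^\alpha g(0)$.

\begin{proposition}\label{prop:orthant}
For large $N$, we have $\int_\Gamma u_0^2\ge cN^{3d/2+3m}$. There is also a
complex Schwartz function $\varphi$, depending on $N$, such that
\[
 \norm{D^\beta\varphi}_\infty\le C_\beta N^{|\beta|/2},\qquad
 \norm\varphi_2\le CN^{d/4},\qquad
 \Bigl|\int_\Gamma u_0\varphi\Bigr|\ge cN^{d-1/2+3m/2}.
\]
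\end{proposition}

\subsection{Diagonalization}
Let $T$ be convolution with the one-dimensional standard normal density,
compressed to $L^2(0,\infty)$. It is injective, and $0\le T\le1$. For $\nu>0$ and
$\operatorname{Re}q>0$, put $e_q(y)=e^{-qy}$ and
\[
 \Lambda_\nu(\xi)=\log|1-e^{\nu-\xi^2/2}|,\qquad
 \Xi_\nu(q)=\frac1{\sqrt{q^2+2\nu}}
 \exp\Bigl(-\frac1{2\pi}\int_\RR\frac{q\,\Lambda_\nu(\xi)}{q^2+\xi^2}\dd\xi\Bigr).
\]
Let $\mathsf m(\mathrm d\nu)=\pi^{-1}\sqrt{2\nu}\dd\nu$ on $(0,\infty)$. The next
lemma is a special case of the theory in \cite{Rosenblum,Pincus}. We derive it
in order to fix the normalization.

\begin{lemma}\label{lem:WH}
There is a unitary map $U:L^2(0,\infty)\to L^2(\mathsf m)$ such that
$(Ue_q)(\nu)=\Xi_\nu(q)$ and $UTU^{-1}$ is multiplication by $e^{-\nu}$.
\end{lemma}

\begin{proof}
For $t\in\mathbb C\setminus[1,\infty)$, the even symbol $1-te^{-\xi^2/2}$ avoids
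$(-\infty,0]$. By Krein's theorem \cite{Krein} it factors as $a_+a_-$, with
$a_-(\xi)=a_+(-\xi)$, and $(1-tT)^{-1}$ is the product of the Wiener--Hopf
operators with symbols $1/a_+$ and $1/a_-$. These two operators are transposes
of each other. The right factor has the eigenvectors $e_q$, with eigenvalues
\[
 \Phi_t(q)=\exp\Bigl(-\frac1{2\pi}\int
 \frac{q\log(1-te^{-\xi^2/2})}{q^2+\xi^2}\dd\xi\Bigr).
\]
Hence $\int e_{q'}(1-tT)^{-1}e_q=\Phi_t(q)\Phi_t(q')/(q+q')$ for $q,q'>0$.

This function of $t$ extends continuously to each side of the cut
$[1,\infty)$. At $t=e^\nu+i0$, the logarithm equals
$\Lambda_\nu-i\pi\mathbf 1\{\xi^2<2\nu\}$, so
$\arg\Phi_t(q)=\arctan(\sqrt{2\nu}/q)$. By the addition formula for the sine,
\[
 \operatorname{Im}\frac{\Phi_t(q)\Phi_t(q')}{q+q'}
 =\sqrt{2\nu}\;\Xi_\nu(q)\,\Xi_\nu(q').
\]
Stieltjes inversion and the injectivity of $T$ now give, for bounded Borel $G$,
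\[
 \int e_{q'}\,G(T)e_q=\int G(e^{-\nu})\,\Xi_\nu(q)\,\Xi_\nu(q')\dd\mathsf m .
\]
So the map $G(T)e_q\mapsto G(e^{-\nu})\Xi_\nu(q)$ preserves inner products. Its
domain has dense span. So does its range, because $\Xi_\nu(q)>0$. The formula for
complex $q$ follows by analytic continuation.
\end{proof}

Write $\Lambda_\nu=(\nu-\xi^2/2)_++\Lambda_\nu^0$, where
$\Lambda_\nu^0=\log(1-e^{-|\nu-\xi^2/2|})$. For even $G$,
\begin{equation}\label{eq:subst}
 \int G\Lambda_\nu^0\dd\xi=2\int_{-\nu}^\infty\log(1-e^{-|t|})\,
 \frac{G(\sqrt{2(\nu+t)})}{\sqrt{2(\nu+t)}}\dd t .
\end{equation}
In particular, $\sup_\nu\norm{\Lambda^0_\nu}_1<\infty$. Therefore
\begin{equation}\label{eq:generating}
 r^{-1}\Xi_\nu(1/r)=(1+2\nu r^2)^{-1/2}
 \exp\Bigl(-\frac r{2\pi}\int\frac{\Lambda_\nu(\xi)}{1+r^2\xi^2}\dd\xi\Bigr)
\end{equation}
is smooth in $r\in[0,1]$, and each derivative is bounded by a polynomial in
$\nu$. Let $b_a(\nu)$ be its Taylor coefficient of order $a$ at $r=0$.

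We keep the letters $U$ and $\mathsf m$ for their $d$-fold tensor products, and
put $\mathsf F(t)=1/(1+e^t)$. We claim that
\begin{equation}\label{eq:Uu}
 (Uu_0)(\nu)=\mathsf F(|\nu|_1-N)\prod_jb_{\alpha_j}(\nu_j).
\end{equation}
To see this, take $f\in L^2(\Gamma)$ and define $v\in H$ by
$Q_0(v,g)=\int_\Gamma fg$. Then $\int_\Gamma u_0f=D^\alpha v(0)$. Also
$(T^{\otimes d}+e^{-N})v=T^{\otimes d}f$ on $\Gamma$, so
$Uv=\mathsf F(|\nu|_1-N)Uf$. It follows that
\[
 \int_\Gamma e^{-|y|_1}v(r_1y_1,\dots,r_dy_d)\dd y
 =\int\mathsf F(|\nu|_1-N)\,Uf\,\prod_jr_j^{-1}\Xi_{\nu_j}(1/r_j)\dd\mathsf m .
\]
The Taylor coefficient of $r^\alpha$ on the left is $D^\alpha v(0)$. This proves
\eqref{eq:Uu}.

We also need the size of $b_a$. Fix $v_0>0$, and let $\nu=Nv$ with
$v\in[v_0,2]$. In \eqref{eq:subst} with $G=\xi^{2k}$, the range $|t|>v_0N/2$
contributes $O(e^{-cN})$. The remaining range contributes a smooth function of
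$v$ that is $O(N^{k-1/2})$, together with all its derivatives. On the other hand,
\[
 \frac1{2\pi}\int\xi^{2k}(\nu-\xi^2/2)_+\dd\xi=\mathsf c_k\nu^{k+3/2},
 \qquad\mathsf c_k>0.
\]
Replace $r$ by $N^{-3/2}r$ in \eqref{eq:generating}. The formal series then
tends to $\exp(-\mathsf c_0v^{3/2}r)$, coefficient by coefficient. Thus, after
removal of an $O(e^{-cN})$ error,
\begin{equation}\label{eq:ba}
 N^{-3a/2}b_a(Nv)\longrightarrow\frac{(-\mathsf c_0v^{3/2})^a}{a!}
 \qquad\text{in }C^\infty[v_0,2].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:orthant}}
Integrate the square of \eqref{eq:Uu} over $[N/(4d),N/(2d)]^d$ and use
\eqref{eq:ba}. This gives the first assertion.

\emph{Step 1: the test function.} For $w>\sqrt{2v}>0$, let
\[
 \Theta(v,w)=\frac1{2\pi}\int\frac{(v-\xi^2/2)_+}{w-\xi}\dd\xi .
\]
Direct calculation gives $\Theta(t^2v,tw)=t^2\Theta(v,w)$ and
\begin{equation}\label{eq:Theta}
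 \Theta_w<0<\Theta_{ww},\qquad
 \Theta_v=\frac1{2\pi}\log\frac{w+\sqrt{2v}}{w-\sqrt{2v}}>0,\qquad\Theta_{vv}>0 .
\end{equation}
Let $\chi\ge0$ be a nonzero smooth function supported in a small ball about
$(5,\dots,5)$, and define
\[
 \varphi(y)=N^{d/2}\int_{\RR^d}\chi(w)
 \exp\{-iN\Theta(1,|w|)-i\sqrt N\,w\cdot y\}\dd w .
\]
The Hessian of $w\mapsto\Theta(1,|w|)$ has the radial eigenvalue $\Theta_{ww}$
and the tangential eigenvalues $\Theta_w/|w|$, so it is nondegenerate. By the
stationary phase bound \cite[Chapter~1]{Sogge}, the integral is $O(N^{-d/2})$
uniformly in $y$. The same holds with the amplitude $w^\beta\chi$. This proves
the bounds on $D^\beta\varphi$, and Plancherel's theorem gives the $L^2$ bound.

\emph{Step 2: an oscillatory integral.} Let $0<v\le2$ and $4\le w\le6$. Since
$\Lambda_\nu$ is even, the kernel $q/(q^2+\xi^2)$ in $\Xi_\nu$ can be replaced by
$1/(q-i\xi)$. On $|\xi|\ge3\sqrt N$, the function $\Lambda_{Nv}$ and its
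derivative are $O(e^{-2N})$ in $L^1\cap L^\infty$. Hence, with bounded convergence,
\[
 \lim_{\varepsilon\downarrow0}\Xi_{Nv}(\varepsilon+i\sqrt Nw)
 =\frac{-i\,e^{iN\Theta(v,w)+iR_N(v,w)}}{\sqrt{N(w^2-2v)}}\,\{1+O(e^{-N})\},
\]
where
\[
 R_N(v,w)=\frac1{2\pi}\int_{|\xi|\le3\sqrt N}
 \frac{\Lambda_{Nv}^0(\xi)}{\sqrt Nw-\xi}\dd\xi .
\]
The function $R_N$ and its $w$-derivatives are $O(N^{-1/2})$, uniformly in $v$.
For $v\ge v_0$, the argument leading to \eqref{eq:ba} shows that $R_N\to0$ in
$C^\infty$ after removal of an $O(e^{-cN})$ error.

Apply Lemma~\ref{lem:WH} to $\varphi(y)e^{-\varepsilon|y|_1}$ and let
$\varepsilon\downarrow0$. This computes $U\varphi$ on $(0,2N]^d$. Outside that
cube, \eqref{eq:Uu} has norm $O(e^{-cN})$. Therefore
\[
 \int_\Gamma u_0\varphi=(-i)^dN^{3(d+m)/2}I_N+O(e^{-cN}),
\]
where
\begin{align*}
 I_N&=\int\!\!\int_{(0,2]^d}\mathsf F(N(|v|_1-1))\,\chi(w)A_N(v,w)\,
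      e^{iN\Psi(v,w)}\dd v\dd w,\\
 \Psi(v,w)&=\sum_j\Theta(v_j,w_j)-\Theta(1,|w|),\\
 A_N(v,w)&=\prod_j\frac{\sqrt{2v_j}}{\pi\sqrt{w_j^2-2v_j}}\,
 N^{-3\alpha_j/2}b_{\alpha_j}(Nv_j)\,e^{iR_N(v_j,w_j)} .
\end{align*}
It suffices to prove that $|I_N|\ge cN^{-(d+1)/2}$.

\emph{Step 3: cutoffs.} As $v_j\to0$, the derivative $\partial_{w_j}\Psi$ tends
uniformly to $-\Theta_w(1,|w|)w_j/|w|>0$. Fix $v_0\le1/(16d)$ so that this
derivative is bounded below when $v_j\le2v_0$. Repeated integration by parts in
$w_j$ lets us insert a smooth cutoff in $v_j$ that vanishes below $v_0$ and equals
one above $2v_0$. The error is $O(N^{-k})$ for every $k$. Do this for each $j$.

After discarding exponentially small errors, $A_N$ now converges in $C^\infty$ to
$(-1)^m$ times a positive function. Away from $|v|_1=1$, the factor $\mathsf F$
equals $0$ or $1$ up to an exponentially small error, and
$\partial_{v_1}\Psi\ge c$. Integration by parts in $v_1$ therefore lets us insert
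a smooth cutoff in $S=|v|_1$ that is supported in $(1/2,3/2)$ and equals one
near $1$.

\emph{Step 4: stationary phase.} Fix $S$ and $w$. By \eqref{eq:Theta}, $\Psi$ has
a positive definite Hessian on the simplex $|v|_1=S$. Since $\Theta_v$ depends only
on $v/w^2$, the unique critical point is $v_j=Sw_j^2/|w|^2$. The cutoffs in the
$v_j$ equal one there. By homogeneity, the critical value is
\[
 \psi(S)=\Theta(S,|w|)-\Theta(1,|w|),\qquad\psi(1)=0,\quad\psi'>0 .
\]
By stationary phase with parameters \cite[Chapter~1]{Sogge}, the integral over the
simplex equals $N^{-(d-1)/2}B_N(S,w)e^{iN\psi(S)}$. Here $B_N$ is bounded in
$C^\infty$, compactly supported in $S$, and converges uniformly to a limit $B$.
The function $B(1,w)$ is $(-1)^me^{i\pi(d-1)/4}$ times a positive function. For
$d=1$ the simplex is a point, and these statements are immediate.

Integration by parts in $S$ gives
\[
 \int\mathsf F(N(S-1))B_Ne^{iN\psi}\dd S
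 =\frac iN\int\Bigl\{N\mathsf F'(N(S-1))\frac{B_N}{\psi'}
 +\mathsf F(N(S-1))\Bigl(\frac{B_N}{\psi'}\Bigr)'\Bigr\}e^{iN\psi}\dd S .
\]
A second integration by parts shows that the second term contributes
$O(N^{-2})$. In the first term, substitute $S=1+t/N$ and use
$-\int\mathsf F'(t)e^{iat}\dd t=\pi a/\sinh(\pi a)$. The whole expression equals
\[
 \frac{\pi B(1,w)}{iN\sinh(\pi\Theta_v(1,|w|))}+o(1/N),
\]
uniformly in $w$. The argument of the leading term does not depend on $w$.
Integrating against $\chi\ge0$ gives $|I_N|\ge cN^{-(d+1)/2}$. \qed

\section{Proof of the lower bound}\label{app:lower}
Suppose that Theorem~\ref{thm:lower} fails. Along a subsequence there are then
tunings $(h,\lambda)$ and numbers $\cR=o(\rho_n\log^\kappa n)$ with the following
property: for each target in $\FF_s(F)$, some design in $\cE_n$ has conditional
risk at most $\cR$.

The conditional risk dominates the squared bias and the variance at every point.
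So a lower bound for either quantity, valid for one target and all designs in
$\cE_n$, is a lower bound for $\cR$. Write $S_Xf$ for the fit to the noiseless
responses $f(X_i)$, write $K$ for the kernel matrix, and put
$\norm g_n^2=n^{-1}\sum_ig(X_i)^2$. Note that $\rho_n=n^{-1+\tau(d+2m)}$.

\subsection{Reduction to regular tunings}
In this subsection we use the original units.

\emph{Step 1: small bandwidths.} Suppose that $h\le1$, and put
$J=n\max\{h,t_0\}^d$. On $\cE_n$ we have
$\sup_x\sum_ie^{-|x-X_i|^2/(2h^2)}\le CJ$. Hence $K$ has norm at most $CJ$, both
for the Euclidean norm and for the weighted norm $\max_i|a_i|/(h+|X_i|)^m$.

Take $f(x)=x^\alpha$, a fixed multiple of which lies in $\FF_s(F)$. If
$n\lambda\ge2CJ$, a Neumann series bounds the $i$th kernel coefficient of $S_Xf$
by $2(h+|X_i|)^m/(n\lambda)$. Then $|D^\alpha S_Xf(0)|\le CJ/(n\lambda)$. Since
$D^\alpha f=\alpha!$ and $\cR\to0$, we conclude that $n\lambda\le CJ$ in all cases.

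The variance at $x$ is therefore at least
$cJ^{-2}\sum_i|D_x^\alpha k_h(x,X_i)|^2$. Maximizing one term of the sum, or
averaging the sum over $x\in\Omega$, gives
\[
 \cR\ge cJ^{-2}h^{-2m}\max\{1,nh^d\}.
\]
If $h<t_0$, the right side is at least $c\rho_nn^{s\tau}$, which is impossible.
So $h\ge t_0$ and $\cR\ge c/(nh^{d+2m})$. We have shown that
\begin{equation}\label{eq:step1}
 h\le1\quad\Longrightarrow\quad h\ge n^{-\tau-o(1)}\ \text{ and }\ \eta\le C .
\end{equation}

\emph{Step 2: a large bandwidth forces a small ridge parameter.} Let
$\omega=n^\tau(\log n)^{-A}$, with $A$ so large that $\cR=o(\omega^{2m-2s})$. Take
the target $f=c_F\omega^{-s}\cos(\omega\sum_jx_j)$, with $c_F$ small. For some
design, $G(t)=D^\alpha S_Xf(t\mathbf e_1)$ is within a third of the amplitude of a
sinusoid with frequency $\omega$ and amplitude $c_F\omega^{m-s}$.

Let $1\le k\le\omega/10$. Then $G$ has $k$ zeros in an interval of length
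$k\pi/\omega$, and $|G|\ge\frac23c_F\omega^{m-s}$ at its endpoints. We also have
$\norm{S_Xf}_{\HH_h}\le c_F\omega^{-s}/\sqrt\lambda$. The Lagrange remainder
formula and \eqref{eq:deriv} give
\[
 \frac23\omega^m\le\frac{(k\pi/\omega)^k}{k!}
 \Bigl(\frac{C\sqrt k}h\Bigr)^{k+m}\lambda^{-1/2},
 \qquad\text{so}\qquad
 \sqrt\lambda\le\Bigl(\frac{C\sqrt k}{h\omega}\Bigr)^{k+m}.
\]
Put $\bar h=\max\{1,h\}$. If $h\omega\to\infty$, take
$k=\lfloor c\min\{\omega,h^2\omega^2\}\rfloor$ with $c$ small. The last base is
then at most $1/(e\bar h)$, so
\begin{equation}\label{eq:step2}
 \log(1/\lambda)\ge c\min\{\omega,h^2\omega^2\}\log(e\bar h).
\end{equation}

\emph{Step 3: a very small ridge parameter gives a large variance.} Suppose that
the tuning is not regular. By \eqref{eq:step1}, there is $\varepsilon_0>0$ such
that, along a subsequence, one of the following holds:
\[
 \text{(i) }h\ge n^{-\tau+\varepsilon_0},\qquad
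 \text{(ii) }h=n^{-\tau+o(1)}\text{ and }N\ge n^{\varepsilon_0}.
\]
Define $\mathsf M(t)=\min\{t^{-1/2},(h/t)^{2/3}\}$, and let
$t=n^{-\tau-\varepsilon_1}$ with $\varepsilon_1>0$ small. Then $t\ge n^ct_0$,
$h/t\to\infty$, and
\begin{equation}\label{eq:room}
 \mathsf M(t)\ge1,\qquad\mathsf M(t_0)\ge n^c\,\mathsf M(t),\qquad
 \log(1/\lambda)\ge n^c\,\mathsf M(t)\log(e\bar h).
\end{equation}
In case (i), the last inequality follows from \eqref{eq:step2} by comparing the
two minima term by term. In case (ii), it follows from $\log(1/\lambda)\ge N$.

Let $k=\lceil t^{-1/2}\rceil$ and let $T_k$ be the Chebyshev polynomial. Consider
the Fej\'er polynomial
\[
 \phi(x)=\frac{1-T_k(1-2x)}{2k^2x}=\sum_{j<k}a_jx^j,\qquad
 a_j=\frac{(-2)^j}{(j+1)!}\prod_{i=1}^j\frac{k^2-i^2}{2i+1}.
\]
It satisfies $0\le\phi(x)\le\min\{1,t/x\}$ on $[0,1]$. Its coefficients satisfy
$|a_j|\le(2k^2)^j/(j!)^2$, and $|a_j|\asymp t^{-j}$ for fixed $j$. Put
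$g(x)=e^{-|x|^2/h^2}\prod_j\phi(x_j)$. On $\cE_n$,
\[
 |D^\alpha g(0)|\asymp t^{-m},\qquad\norm g_n^2\le Ct^d,\qquad
 \norm g_{\HH_h}^2\le\Bigl(\sum_{j<k}\frac{(2hk^2)^{2j}}{(j!)^3}\Bigr)^d .
\]
The last sum is at most $\exp\{3(2hk^2)^{2/3}\}$, and also at most
$k(2\bar hk^2)^{2k}$. Hence
\begin{equation}\label{eq:gnorm}
 \log\norm g_{\HH_h}\le C\,\mathsf M(t)\log(e\bar h)\log n .
\end{equation}

The error $r=g-S_Xg=\lambda(C_X+\lambda)^{-1}g$ satisfies
$\norm r_{\HH_h}\le\norm g_{\HH_h}$ and
$\norm r_n\le\sqrt\lambda\norm g_{\HH_h}$. Let $M=\lfloor c\,\mathsf M(t_0)\rfloor$
and $B=[0,4dM^2t_0]^d$. Let $\Pi$ be the Taylor polynomial of $r$ at $0$ of degree
$M-1$. For small $c$, we have $B\subset\Omega$ and $CM^{3/2}t_0/h\le1/(e\bar h)$.
By \eqref{eq:taylor}, $|r-\Pi|\le2(e\bar h)^{-M}\norm g_{\HH_h}$ on $B$.

By Markov's inequality, $\Pi$ oscillates by at most $\frac12\sup_B|\Pi|$ on each
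cell of $B$. Every cell contains a design point. Using \eqref{eq:room} and
\eqref{eq:gnorm}, we obtain
\[
 \sup_B|\Pi|\le C\{\sqrt{n\lambda}+(e\bar h)^{-M}\}\norm g_{\HH_h}\le\exp(-n^c).
\]
Markov's inequality then gives $D^\alpha r(0)=D^\alpha\Pi(0)=o(1)$. So
$|D^\alpha S_Xg(0)|\ge ct^{-m}$. By the Cauchy--Schwarz inequality, the variance at
the origin is at least
\[
 \frac{\sigma^2|D^\alpha S_Xg(0)|^2}{n\norm g_n^2}\ge\frac c{nt^{d+2m}}
 =c\rho_nn^{\varepsilon_1(d+2m)}.
\]
This contradicts the size of $\cR$. The tuning is therefore regular.

\subsection{Comparison with the population problems}
Appendix~\ref{app:kernel} now applies, with $L=\lceil\max\{N,\log n\}\rceil$ and
$p=1$. We return to rescaled units and consider two cases:
\begin{itemize}
\item $x$ is the center of $\Omega_\ell$, and $\Gamma=\RR^d$;
\item $x=0$, and $\Gamma=[0,\infty)^d$.
\end{itemize}
Let $Q_0(f,g)=\int_\Gamma fg+\eta\ip fg_H$, and define $u_0$ by
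$Q_0(u_0,g)=D^\alpha g(x)$. Then
\[
 Q_0(u_0-u,g)=\Bigl(\int ug\dd\mu-\int_{\Omega_\ell}ug\Bigr)
 -\int_{\Gamma\setminus\Omega_\ell}ug .
\]
By \eqref{eq:forms} and polarization, the bracket is at most
$Cn^{-c}V_*^{1/2}Q_0(g)^{1/2}$ in absolute value. The set
$\Gamma\setminus\Omega_\ell$ lies at distance at least $\ell/2$ from $x$. So
\eqref{eq:decay} bounds the integral of $u^2$ over it by
$CV_*e^{N-c\ell/\sqrt L}\le1/n$. Therefore
\begin{equation}\label{eq:compare}
 \norm{u\mathbf 1_{\Omega_\ell}-u_0}_{L^2(\Gamma)}\le n^{-c}.
\end{equation}

\emph{The center.} Here $u_0(y)=(D^\alpha\mathsf k)(x-y)$, where
$\widehat{\mathsf k}(\xi)=(1+\eta e^{|\xi|^2/2})^{-1}$. Hence
$\int u_0z^\alpha=\alpha!/(1+\eta)$. Differentiating $\widehat{\mathsf k}$ shows that
$|u_0|\le L^{C_k}(1+|z|)^{-k}$ for every $k$. Apply \eqref{eq:quad2} to
$uz^\alpha$. Then use \eqref{eq:compare} on $|z|\le n^{c'}$, with $c'$ small, and
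the decay of $u$ and $u_0$ elsewhere. This gives
\[
 \cB(z^\alpha)=\frac{\alpha!\,\eta}{1+\eta}+O(n^{-c}).
\]
The function $\ell^{-m}z^\alpha$ is the rescaling of a fixed polynomial. By
\eqref{eq:dictionary}, $|\cB(z^\alpha)|\le C\cR^{1/2}$ for some design in $\cE_n$.
Hence $\eta\le n^{-c}$, that is,
\begin{equation}\label{eq:Nlarge}
 N\ge c\log n,\qquad\text{and so}\qquad N\asymp L .
\end{equation}

\emph{The vertex.} Let $\varphi$ be given by Proposition~\ref{prop:orthant}.
Replace it by its real or imaginary part, whichever has the larger pairing with
$u_0$ in absolute value. By \eqref{eq:quad2}, \eqref{eq:decay} and
\eqref{eq:compare}, every design in $\cE_n$ satisfies
\[
 \int u^2\dd\mu\ge cV_*,\qquad
 |\cB(\varphi)|\ge cL^{d-1/2+3m/2}-CL^{m/2}\ge c'L^{d-1/2+3m/2}.
\]
Take the target $f^*(x)=c_F\delta^s\varphi(\ell x)$, which does not depend on the
design. It satisfies $\norm{D^\beta f^*}_\infty\le Cc_F\delta^{s-|\beta|}$ for
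$|\beta|\le\lfloor s\rfloor+1$. By interpolation, $f^*\in\FF_s(F)$ when $c_F$ is
small. Now \eqref{eq:dictionary} gives
\[
 \cR\ge c\max\Bigl\{\delta^{2(s-m)}L^{2d+2m-1},\
 \frac{L^{d+2m}}{n\delta^{d+2m}}\Bigr\}.
\]
The first term increases with $\delta$ and the second decreases. They agree at
$\delta=(nL^{d-1})^{-\tau}$, where both equal $\rho_nL^\kappa$. Since
$L\ge\log n$, we obtain $\cR\ge c\rho_n(\log n)^\kappa$, a contradiction. This
proves Theorem~\ref{thm:lower} and completes the proof of
Theorem~\ref{thm:main}. \qed

\end{document}
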